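# How Many Threads Does It Take to Refute an Optimisation on Relaxed Memory?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A peephole optimisation is invalid if some concurrent context can observe a behaviour that it introduces. The full abstraction proof of Dodds, Batty and Gotsman for release-acquire memory builds such a context with roughly one thread per context action. We ask how many threads are needed. We consider sequential, loop-free blocks of atomic accesses over a finite domain with at least two values. The answer depends on the instructions available to blocks and contexts. With only loads and stores, three threads always suffice and two do not. With sequentially consistent fences added, the worst case for transformations of size $n$ is $\Theta(n)$ threads. With load-link and store-conditional, it is at least $2^{\Omega(n)}$.

## 1 Introduction

*Context and objectives.* A compiler may replace one code-block by another only if no surrounding program gains an observable behaviour. Dodds, Batty and Gotsman [1] characterise this condition for a release-acquire fragment of C11. Their denotation is fully abstract: whenever it rejects a transformation, it yields a context that refutes it. This context has a separate thread for nearly every one of its actions, and no bound on their number is given.

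The familiar counterexamples to optimisations have only a few threads. It is therefore natural to hope for a *cutoff*, a fixed number of threads that exposes every invalid transformation. A cutoff would sharpen full abstraction, and would justify searching for counterexamples only among programs with few threads. We show that there is a cutoff for loads and stores, and that each of the two synchronisation primitives of [1] destroys it.

*Approach.* For the lower bounds, we let the block being replaced choose among several short *probes*. Each probe can imitate the optimised block if the context's execution contains a certain pattern. A refuting context must avoid all these patterns at once. We choose them so that it has to produce many writes that are pairwise unordered by happens-before.

For the upper bounds, we extract from an arbitrary counterexample the writes that matter to the block, and arrange them on few threads. We then add observers. If the original block satisfies the observers, its run can be put back into the original context.

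*Contributions.* The table gives the worst-case number of threads needed to refute an invalid transformation of size $n$, counting the thread that runs the block. Blocks are sequential and loop-free, may branch, and have no non-atomic accesses.

| Instructions in blocks and contexts | Threads | Theorems |
|---|---|---|
| loads and stores | exactly 3 | 6, 8 |
| loads, stores and fences | $\Omega(n)$, and at most $5n+5$ | 5, 9 |
| the core language of [1], with LL-SC | at least $2^{\Omega(n)}$ | 3 |

The last row limits any improvement of the context construction of [1]: it cannot be made to use subexponentially many threads. Even for blocks with only loads and stores, there is no cutoff if contexts may use LL-SC (Theorem 4). We prove no upper bound for the language with LL-SC.

## 2 Observation and Width

In a transformation $B_2\rightsquigarrow B_1$, we call $B_2$ the *source* and $B_1$ the *target*. Its *size* is the total number of commands in the two blocks.

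Observations are those of [1]. Some global variables are observable, and only the context accesses them. An execution $Y$ is a *counterpart* of $X$ if both have the same actions on these variables, and every happens-before pair among those actions in $Y$ also holds in $X$. A context $C$ *refutes* the transformation if some execution of $C(B_1)$ has no counterpart in $C(B_2)$.

The *width* of a program bounds the number of threads that are live at once. Basic commands and the hole have width 1. Parallel composition adds widths, while sequencing and conditionals take the maximum. By induction, an execution of a program of width $k$ has at most $k$ events that are pairwise unrelated by sequence-before. The same bound therefore holds for events pairwise unrelated by happens-before.

## 3 Language and Memory Model

### 3.1 Languages

We use the core language of [1, §3] and two sublanguages.

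- $\mathcal L_{\mathsf{rw}}$ has loads, stores, local assignments, conditionals, and sequential and parallel composition.
- $\mathcal L_{\mathsf f}$ adds `fence`.
- $\mathcal L_{\mathsf{llsc}}$ further adds load-link (LL) and store-conditional (SC).

There are no loops. Blocks have no parallel composition, and LL-SC pairs do not cross the block boundary. Values come from a fixed finite set containing 0 and 1. Fresh global variables and registers are always available. A transformation is *invalid in* $\mathcal L$ if some context in $\mathcal L$ refutes it.

### 3.2 Executions and Axioms

An execution consists of events with the relations sequence-before ($\mathsf{sb}$), reads-from ($\mathsf{rf}$) and modification order ($\prec$). The last is a total order on the writes to each variable.

We represent initial values by explicit writes of 0, which precede all other events. In particular, atomicity also applies to an LL that reads an initial value. This is the usual convention, although [1] leaves initial writes implicit.

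Following [6], a fence in [1] is a successful LL-SC pair on a private variable. Atomicity links these pairs into a single reads-from chain. We therefore treat each fence as one event, and record the chain as a total *fence order* $\mathsf{fo}$.

Happens-before is $(\mathsf{sb}\cup\mathsf{rf}\cup\mathsf{fo})^+$. We write $<$ for it and $\le$ for its reflexive closure. The *past* of an event $a$ is ${\downarrow}a=\{b\mid b\le a\}$. For an access $a$, let $\mathsf{wr}(a)$ be $a$ itself if it is a write, and the write it reads if it is a read. An execution is valid if it satisfies three axioms.

- ACYCLICITY: $<$ is irreflexive.
- COHERENCE: if $w$ is a write to the variable accessed by $a$ and $w\le a$, then $w\preceq\mathsf{wr}(a)$.
- ATOMICITY: a successful SC is the immediate $\prec$-successor of the write read by its LL.

For a set $I$ of events, $V_I(x)$ is the $\prec$-last write to $x$ in $I$. We abbreviate $V_{{\downarrow}a}$ to $V_a$. Initial writes belong to every past, and count as context writes that need no thread.

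### 3.3 Tests and Matches

We use a variant of the block-local executions of [1]. A *test* of a block $B$ is a valid execution made of the following parts.

- A run of $B$ between events $\mathsf{call}$ and $\mathsf{ret}$, which record the registers that occur in the transformation.
- A set of *context events*. These are loads, stores, fences and *updates*. An update is an adjacent successful LL-SC pair, treated as one event.
- A relation $R$, which is added to happens-before. Its pairs go from a context event to a context event, from a context event to $\mathsf{call}$, or from $\mathsf{ret}$ to a context event.

We always close $R$ so that it contains every happens-before pair of these three kinds.

A *match* of a test by $B'$ is a test of $B'$ with the same context events, $\mathsf{call}$, $\mathsf{ret}$ and $R$, and with no new happens-before pairs among those events. A match may change $\mathsf{rf}$ and $\prec$. We put primes on its relations.

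LEMMA 1 (REALISATION) *Suppose that a test of $B_1$ has no match by $B_2$, and that its context events are covered by $k$ happens-before chains. Then a context of width at most $k+1$ refutes $B_2\rightsquigarrow B_1$. This context uses fences or LL-SC only if the test has context fences or updates, respectively.*

This is the watchdog construction of [1], with one thread per chain. We give the proof in §A.

## 4 Transformations That Need Many Threads

### 4.1 Scripts and Probes

A *script* is a sequence of instructions of the following forms:

- $x:=v$, a store;
- $x=v$ or $x\ne v$, a load whose result must satisfy the comparison;
- $\mathsf{fence}$;
- $\mathsf{touch}\ x$, an LL that reads 1 followed by a successful SC that writes 1.

A *run* of a script is one in which every instruction has the required outcome. Tests and matches apply to scripts as they do to blocks.

Suppose that an execution contains a run of a script $T$. A script $P$ *replaces* it if substituting a run of $P$ gives a valid execution with no new happens-before pairs among the other events. Again, $\mathsf{rf}$ and $\prec$ may change.

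LEMMA 2 (CHOICE) *Given a script $T$ and scripts $P_1,\dots,P_p$, called probes, there is a transformation $B_2\rightsquigarrow B_1$ of size $O(1+|T|+\sum_j(1+|P_j|))$ with the following properties. It uses fences or LL-SC only if the scripts do.*

1. *If some test of $T$ is matched by no probe, then the transformation is refuted by a context that uses fences or LL-SC only if this test does.*
2. *If $C$ refutes the transformation, then $C(B_1)$ has an execution containing a run of $T$ that no probe replaces.*

The proof is in §A. In each replacement below, every path through the new events joins two old events that were already ordered. Happens-before therefore stays acyclic and does not grow. Only the axioms involving new or redirected events need to be checked.

### 4.2 Load-Link and Store-Conditional

A `touch` of a write $u$ can go unnoticed if everything that the block has seen already precedes $u$. A context that wants to detect it must therefore keep certain writes out of the past of $u$. Other probes force writes into the past of $u$. Together, the two kinds of probe force a binary tree.

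THEOREM 3 (EXPONENTIAL WIDTH) *For every $k\ge1$ there is a transformation of size $O(k)$ that is invalid in $\mathcal L_{\mathsf{llsc}}$, but is not refuted by any $\mathcal L_{\mathsf{llsc}}$ context of width less than $2^k$.*

*Proof.* We use variables $g$, $d$, $x_i^b$ and $a_i^b$, for $1\le i\le k$ and $b\in\{0,1\}$. Let

$$T:\quad g:=1;\ x_k^0=1;\ x_k^1=1;\ d:=1.$$

One probe is $\mathsf{Gap}$, namely $g:=1;\ d:=1;\ g:=0$. The others have the form $g:=1;\ M;\ d:=1$, where $M$ is one of the following.

| Probe | $M$ |
|---|---|
| $\mathsf{Late}^b$ | $x_1^b=1;\ g=1$ |
| $\mathsf{Child}_i^{b,b'}$, for $i\ge2$ | $x_i^b=1;\ x_{i-1}^{b'}\ne1$ |
| $\mathsf{Flag}_i^b$ | $x_1^b=1;\ a_i^0\ne1;\ a_i^1\ne1$ |
| $\mathsf{Touch}_i^b$ | $a_i^{1-b}=1;\ \mathsf{touch}\ x_i^b$ |

There are $O(k)$ probes, each of constant length. We apply Lemma 2.

*Refuting contexts are wide.* Take an execution in which no probe replaces the run of $T$. Let $G$ and $D$ be the two stores of that run.

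A *node* on $x_i^b$ is a write $u$ of 1 to that variable such that $u\le D$ and $V_G(x_i^b)\preceq u$. A *leaf* is a node with $i=1$. The loads of $T$ read nodes on $x_k^0$ and $x_k^1$.

For a node $u$, put $I_u={\downarrow}G\cup{\downarrow}u$. Between $G$ and $D$, a probe may read $u$ and then read $V_{I_u}(y)$ for any variables $y$. Each of these loads reads the last write to its variable in its past, so it is coherent.

1. *Every write $w$ with $G\prec w\preceq V_D(g)$ satisfies $G<w$.* Suppose that such a $w$ is a plain store. Delete the loads of $T$, and put the final store of $\mathsf{Gap}$ immediately before $w$ in $\prec$. The old writes to $g$ in its past are at most $G$. Each access $a$ to $g$ after it was after $D$, so $w\preceq\mathsf{wr}(a)$. No LL-SC pair is split, and so $\mathsf{Gap}$ replaces $T$. Hence every such $w$ is an SC, whose LL reads its $\prec$-predecessor. The claim follows by induction along $\prec$.

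2. *Every leaf $\ell$ satisfies $G<\ell$.* Since $\mathsf{Late}$ does not replace $T$, we have $V_{I_\ell}(g)\ne G$. This write is therefore in ${\downarrow}\ell$, and step 1 applies to it.

3. *Every node $u$ on $x_i^b$ with $i\ge2$ has nodes on both $x_{i-1}^0$ and $x_{i-1}^1$ in its past, and $G<u$.* Since $\mathsf{Child}$ does not replace $T$, each $v=V_{I_u}(x_{i-1}^{b'})$ has value 1 and is a node. By induction $G<v$. Thus $v\notin{\downarrow}G$, which gives $v\le u$.

4. *For every leaf $\ell$ and every $i$, one of $V_\ell(a_i^0)$ and $V_\ell(a_i^1)$ has value 1.* By step 2 we have $I_\ell={\downarrow}\ell$, so otherwise $\mathsf{Flag}$ replaces $T$.

5. *If $\ell$ is a leaf, $u$ is a node on $x_i^b$ and $\ell\le u$, then $V_\ell(a_i^{1-b})$ does not have value 1.* Otherwise, let $\mathsf{Touch}_i^b$ read that write, and let its LL read $u$. Place its SC, $s$, immediately after $u$ in $\prec$, and redirect all other readers of $u$ to $s$. The load is coherent because the old events in its past lie in ${\downarrow}\ell$. The old events before the LL and $s$ are exactly ${\downarrow}u$, and the old events after $s$ were strictly after $u$. Thus happens-before does not grow and coherence holds. An SC that immediately followed $u$ now immediately follows $s$, which its LL now reads. So $\mathsf{Touch}_i^b$ replaces $T$, a contradiction.

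For each $\beta\in\{0,1\}^k$, step 3 gives nodes $u_1^\beta\le\dots\le u_k^\beta$, with $u_i^\beta$ on $x_i^{\beta_i}$. Write $\ell_\beta$ for the leaf $u_1^\beta$. By steps 4 and 5, $V_{\ell_\beta}(a_i^{\beta_i})$ has value 1 for every $i$.

Suppose that $\ell_\beta\le\ell_\gamma$ and $\beta_i\ne\gamma_i$. Then $\ell_\beta\le u_i^\gamma$, contradicting step 5. The $2^k$ leaves $\ell_\beta$ are therefore distinct and pairwise unordered, and the width is at least $2^k$.

*The transformation is invalid.* Consider the test of $T$ with these context events.

- An update $h$ of $g$ from 1 to 0 reads $G$. An update $h'$ from 0 to 1 reads $h$.
- A load $d=0$ is $R$-after $h'$. A load $g=1$ is $R$-after $\mathsf{ret}$ and reads $h'$.
- There is one store of 1 to each $a_i^b$.
- For each $i$ and each binary string $\beta=\beta_i\dots\beta_k$, there is a store $u_\beta$ of 1 to $x_i^{\beta_i}$. An update $u'_\beta$ from 1 to 1 reads it.

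If $i\ge2$, then $u_\beta$ is $R$-after $u_{0\beta}$ and $u_{1\beta}$. If $i=1$, it is $R$-after $h$ and the stores to $a_j^{\beta_j}$, for all $j$. The loads of $T$ read $u_0$ and $u_1$.

Stores $u_\beta$ to the same variable are unordered, so any $\prec$ that puts each $u'_\beta$ immediately after $u_\beta$ makes the test valid. Neither $h'$ nor any $u'_\beta$ precedes $\mathsf{ret}$, so no probe reads them in a match. In any match, $h$ must read the probe's store of 1 to $g$. We now exclude each probe.

- $\mathsf{Child}$ and $\mathsf{Flag}$ first read some $u_\beta$. They then need the initial value of a variable that has been overwritten in the past of $u_\beta$.
- $\mathsf{Late}$ has $h$ in its past when it loads $g$. It could obtain 1 only from $h'$.
- In $\mathsf{Gap}$, the update $h'$ cannot read the probe's store of 0, since the load $d=0$ would then follow $d:=1$. So $G,h,h'$ are consecutive in $\prec'$, and the store of 0 comes last. The load $g=1$ after $\mathsf{ret}$ then has nothing to read.
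- In $\mathsf{Touch}_i^b$, the LL reads some $u_\beta$ with $\beta_i=b$, and the SC immediately follows $u_\beta$. No other context write of 1 to this variable precedes $u'_\beta$, so $u'_\beta$ must read the SC. The store to $a_i^{1-b}$ then precedes $u'_\beta$, which is a new happens-before pair. □

By Lemma 1, every unmatched test for this transformation has at least $2^k-1$ context events. Thus no polynomial bound on the size of tests preserves full abstraction.

LL-SC also prevents a cutoff when it occurs only in contexts.

THEOREM 4 (LL-SC IN CONTEXTS) *For every $k\ge1$ there is a transformation between $\mathcal L_{\mathsf{rw}}$ blocks, of size $O(k^2)$, that is invalid in $\mathcal L_{\mathsf{llsc}}$ but is not refuted by any $\mathcal L_{\mathsf{llsc}}$ context of width less than $k$.*

*Proof.* Let $T$ be $g:=1;\ x_1=1;\ \dots;\ x_k=1;\ d:=1$. The probes are $\mathsf{Gap}$ and the scripts $g:=1;\ M;\ d:=1$, where $M$ is $x_i=1;\ g=1$, or is $x_i=1;\ x_j:=1$ with $i\ne j$.

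Suppose that no probe replaces a run of $T$, and let its loads read $u_1,\dots,u_k$. Steps 1 and 2 above give $G<u_i$ for every $i$. If $u_i\le u_j$ with $i\ne j$, a probe can read $u_i$ and place its store immediately after $u_j$, taking over the readers of $u_j$. This is a replacement, as in step 5. Hence the $u_i$ are pairwise unordered.

For invalidity, keep $h$, $h'$ and the two context loads of the previous test. For each $j$ add three events:

- an update $u_j$ of $x_j$ from 0 to 1, which is $R$-after $h$ and is read by $T$;
- an update $u'_j$ from 1 to 0, which reads $u_j$;
- a load $x_j=0$, which is $R$-after $\mathsf{ret}$ and reads $u'_j$.

$\mathsf{Gap}$ and the probes that load $g$ fail as before. Consider a probe that stores to $x_j$. If $u'_j$ reads that store, the pair $u_i<'u'_j$ is new. Otherwise the initial write, $u_j$ and $u'_j$ are consecutive in $\prec'$. The probe's store then comes last, and the load $x_j=0$ has nothing to read. □

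### 4.3 Fences

The next example makes the block see a sequence of writes in one order, while the fences see them in the opposite order.

THEOREM 5 (LINEAR WIDTH WITH FENCES) *For every $k\ge1$ there is a transformation of size $O(k)$ that is invalid in $\mathcal L_{\mathsf f}$, but is not refuted by any $\mathcal L_{\mathsf f}$ context of width less than $k$.*

*Proof.* Let

$$T:\quad\mathsf{fence};\ x_1=0;\ x_1\ne0;\ \dots;\ x_k=0;\ x_k\ne0;\ \mathsf{fence}.$$

The probes have the form $\mathsf{fence};\ M;\ \mathsf{fence}$, where $M$ is one of the following.

| Probe | $M$ |
|---|---|
| $\mathsf{Two}_i^{v,v'}$, for $v,v'\in\{0,1\}$ | $x_i:=v;\ x_i\ne v;\ x_i:=v';\ x_i\ne v'$ |
| $\mathsf{Mid}_i$, for $i<k$ | $x_i\ne0;\ \mathsf{fence};\ x_{i+1}=0$ |

*Refuting contexts are wide.* Suppose that no probe replaces a run of $T$ with fences $F_1$ and $F_2$. Put $o_i=V_{F_1}(x_i)$.

Suppose that ${\downarrow}F_2$ contains two writes $w,w'$ with $o_i\prec w\prec w'$. Choose $v,v'$ different from their respective values. Then $\mathsf{Two}_i^{v,v'}$ can read $w$ and $w'$, with its two stores placed immediately before them in $\prec$. The old events after these stores are $F_2$ and its successors, which were after $w'$. This is a replacement.

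Hence ${\downarrow}F_2$ has at most one write to $x_i$ beyond $o_i$. The two loads of $x_i$ in $T$ read different writes, so they read $o_i$ and this unique write, $a_i$. For $i<j$, the run reads $a_i$ and later $o_j$, so $a_j\not\le a_i$.

Let $f_i$ be the first fence with $a_i<f_i$. Then $F_1<f_i\le F_2$. Suppose that $f_i\le f_{i+1}$. Let $\mathsf{Mid}_i$ read $a_i$, and put its middle fence between $f_i$ and the preceding fence $f^-$. The old events in the past of this new fence are ${\downarrow}a_i\cup{\downarrow}f^-$. They already precede $f_i$, and they do not include $a_{i+1}$. The probe can therefore read $o_{i+1}$, and it replaces $T$.

It follows that $f_k<\dots<f_1$. For $i<j$, the relation $a_i\le a_j$ would give $f_i\le f_j$, so it does not hold. Thus $a_1,\dots,a_k$ are pairwise unordered.

*The transformation is invalid.* Take a test with one store $a_i$ of 1 to each $x_i$, and with context fences $f_2,\dots,f_k$. The fence order is $F_1,f_k,\dots,f_2,F_2$, and $a_i\mathrel R f_i$ for $i\ge2$. The loads of $x_i$ read the initial write and then $a_i$.

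A match by $\mathsf{Two}_i$ would need two distinct non-initial context writes to $x_i$. In a match by $\mathsf{Mid}_i$, if the middle fence precedes $f_{i+1}$, the pair $a_i<'f_{i+1}$ is new. If it follows $f_{i+1}$, the probe cannot read 0 from $x_{i+1}$. □

### 4.4 Loads and Stores

THEOREM 6 (TWO THREADS DO NOT SUFFICE) *Some transformation is invalid in $\mathcal L_{\mathsf{rw}}$, but is not refuted by any $\mathcal L_{\mathsf{rw}}$ context of width at most 2.*

*Proof.* Let $T$ be $x:=0;\ y\ne0$. The probe $P_1$ is empty, $P_2$ is $x\ne0;\ x:=0$, and $P_3$ is $y\ne0;\ x:=0$.

Take a run of $T$ in an execution of width at most 2. Let $b$ be its store, and let its load $r$ read $u$. The events that are $\mathsf{sb}$-unrelated to the run form an $\mathsf{sb}$-chain $H$. There are three cases.

1. *No load reads $b$.* Then $P_1$ replaces $T$.

2. *Some load reads $b$, and every such load is after $u$.* Every event after $b$, other than those of the run, is then after $u$. The writes to $x$ in ${\downarrow}u$ precede a reader of $b$, so they are $\prec b$. We can thus swap $b$ and $r$, and $P_3$ replaces $T$.

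3. *Some reader of $b$ is not after $u$.* That reader lies in $H$, and $u$ lies later in $H$. Let $\rho$ be the first reader of $b$ in $H$. Since $\rho<u<r$, every event strictly after $b$ is at or after $\rho$. Let $w$ be the immediate $\prec$-predecessor of $b$. It is not after $b$, so it precedes either the run or, within $H$, the event $\rho$. In both cases $w<\rho$. If $w$ has value 0, delete the run and redirect the readers of $b$ to $w$, so that $P_1$ replaces $T$. Otherwise $P_2$ replaces $T$ by reading $w$ and keeping $b$.

For invalidity, take a test with a store $m$ of 1 to $x$, with $m\prec b$. Add a load $\rho$ that is $R$-after $m$ and reads $b$, and a store $u$ of 1 to $y$ that $T$ reads. Under $P_1$, the load $\rho$ has nothing to read. Under $P_2$, the pair $m<'\mathsf{ret}$ is new. Under $P_3$, the pair $u<'\rho$ is new. □

## 5 Contexts with Few Threads

In this section the language $\mathcal L$ is $\mathcal L_{\mathsf{rw}}$ or $\mathcal L_{\mathsf f}$. Fix a transformation, a context $C$, and an execution $X$ of $C(B_1)$ that reaches the hole. We mark its run of $B_1$ with $\mathsf{call}$ and $\mathsf{ret}$, and count both as block events. Let $\mathcal V$ be the set of global variables in the two blocks, adding a fresh one if it is empty.

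### 5.1 The Core of an Execution

For $\mathcal L_{\mathsf{rw}}$, put $E={\downarrow}\mathsf{ret}$. For $\mathcal L_{\mathsf f}$, first insert an auxiliary context fence $f_\infty$ into the fence order, immediately after the fences in ${\downarrow}\mathsf{ret}$. This creates no new pairs among old events. Then put $E={\downarrow}\mathsf{ret}\cup\{f_\infty\}$.

The *level* of $u\in{\downarrow}\mathsf{ret}$ is the first block event $e$ with $u\le e$. The level of $f_\infty$ is greater than all others. Choose a linear extension $L$ of $\le$ on $E$, with the initial writes first, as follows.

- For $\mathcal L_{\mathsf{rw}}$, the past of every block event is an initial segment of $L$.
- For $\mathcal L_{\mathsf f}$, the past of every fence in $E$ is an initial segment of $L$.

This is possible because the sets in question are nested and down-closed. Define

$$u\unlhd v\iff\text{level}(u)\le\text{level}(v)\ \text{ and }\ u\le_L v.$$

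This partial order contains $\le$ on $E$. The pasts of block events and of fences in $E$ are $\unlhd$-down-closed. For $\mathcal L_{\mathsf{rw}}$, the order is just $L$.

A write $w\in E$ to a variable in $\mathcal V$ is *kept* if there is no write $v\unlhd w$ with $w\prec v$. The $\prec$-last write to such a variable in any $\unlhd$-down-closed set is kept. In particular, block stores are kept, and block loads read kept writes.

The *core* $Z_0$ is the test of $B_1$ formed by its run in $X$, the kept context writes, and the context fences in $E$. It inherits $\mathsf{rf}$, $\prec$ and $\mathsf{fo}$. For a core context event $u$, and for $v$ a core context event or $\mathsf{call}$, we set $u\mathrel Rv$ whenever $u\lhd v$, except when $u$ is a fence and $v$ is a write.

Happens-before in $Z_0$ is contained in $\unlhd$, so the core is valid. Note that in the core, only context writes precede a context write.

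### 5.2 Replays

An *anchor* is a set ${\downarrow}e\cup{\downarrow}f$, taken in $X$. Here $e$ is a block store, a block fence or $\mathsf{ret}$, and $f$ is a context fence in $E$. Either term may be omitted. Omitting both gives the *trivial* anchor, which contains only the initial writes.

A *replay* consists of:

- a match $Z'$ of $Z_0$ by $B_2$;
- a prefix $q(I)$ of its source run for every anchor $I$, monotone in $I$;
- a map $\sigma$ from the writes of $Z'$ to kept writes on the same variable, which is monotone from $\preceq'$ to $\preceq$ and fixes context writes.

Write $I'$ for $q(I)$ together with the core context events in $I$. We require two conditions for every anchor $I$.

- **(R1)** $I'$ is down-closed in $Z'$. If $\mathsf{call}\in q(I)$ then $\mathsf{call}\in I$, and if $\mathsf{ret}\in I$ then $\mathsf{ret}\in q(I)$.
- **(R2)** For every $x\in\mathcal V$, the $\prec'$-last write $\phi_I(x)$ to $x$ in $I'$ has the value of $V_I(x)$, and $\sigma(\phi_I(x))=V_I(x)$.

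Informally, $q(I)$ is the part of the source run that we reveal to a context event that has seen $I$. The map $\sigma$ says where the source's stores go in the original modification order.

LEMMA 7 (LIFTING) *If a replay exists, then $X$ has a counterpart in $C(B_2)$.*

We prove this in §B.

### 5.3 Width Bounds

To obtain replays, we add observers to the core. Their main tool is a *scan*, which reads all of $\mathcal V$ repeatedly. A loop-free source has boundedly many events, so some round of a long scan sees no new source event. That round determines a prefix $q(I)$.

Without fences, one thread performs the kept context writes and a second performs all the scans. With fences, the core and the scans each need linearly many threads.

THEOREM 8 (THREE THREADS SUFFICE) *Every transformation between $\mathcal L_{\mathsf{rw}}$ blocks that is invalid in $\mathcal L_{\mathsf{rw}}$ is refuted by an $\mathcal L_{\mathsf{rw}}$ context of width at most 3.*

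THEOREM 9 (LINEAR WIDTH SUFFICES WITH FENCES) *Every transformation of size $n$ between $\mathcal L_{\mathsf f}$ blocks that is invalid in $\mathcal L_{\mathsf f}$ is refuted by an $\mathcal L_{\mathsf f}$ context of width at most $5n+5$.*

We prove both in §C. By Theorems 6 and 5, the first bound is exact and the second is optimal up to a constant factor.

## 6 Related Work

The closest work is [1]. Our tests and matches adapt its block-local executions and histories, and Lemma 1 uses its watchdog variables. Its finite denotation uses small contexts, but is not fully abstract. Our lower bounds concern exact refutation, so they do not conflict with that result. We know of no earlier upper or lower bounds on the number of threads needed for contextual refinement under release-acquire.

Brookes [2] proves full abstraction under sequential consistency using a whole-memory atomic instruction. Svyatlovskiy, Mermelstein and Lahav [3] obtain it for loop-free code using only single-variable instructions. Our scans use the same idea as theirs, that repeated reading can stand in for a snapshot against code with boundedly many writes. Dvir, Kammar and Lahav [4] give an adequate Brookes-style semantics for release-acquire.

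It is known that read-modify-writes can detect a store that merely rewrites the value just read; see the study of C11 transformations in [7]. Theorems 3 and 4 use the precise circumstances in which such a store is detectable to constrain the context.

Mador-Haim, Alur and Martin [5] show that two threads and six accesses distinguish any two inequivalent models in a class of store-atomic memory models. Memalloy [8] searches bounded executions to compare models and check transformations. The cutoff of [5] concerns a different question, since we fix the model and compare blocks.

Reachability for finite-state release-acquire programs is undecidable [9], even without read-modify-writes [10]. Those results concern given concurrent programs with loops. Here the blocks are sequential and loop-free, and the context is unknown.

## 7 Conclusions

For sequential loop-free blocks under release-acquire, the worst-case width needed to refute a transformation is three with loads and stores, linear with fences, and at least exponential with LL-SC. A search for counterexamples with a fixed number of threads can therefore be complete in the first language, but not in the other two.

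We leave open an upper bound for LL-SC, and the effect of loops and non-atomic accesses. Our lower-bound examples use branching. It would be interesting to know the width needed for the straight-line blocks accepted by the tool of [1].

## A Proofs of Lemmas 1 and 2 (realisation and choice)

*Proof of Lemma 1.* Let $U$ consist of $\mathsf{call}$, $\mathsf{ret}$ and the non-initial context events. For each $u\in U$, take fresh variables $\mathit{beg}_u$ and $\mathit{end}_u$. Define the following code segment, using fresh registers for its checks.

1. Check that $\mathit{end}_v=1$ for every $v\in U$ with $v\mathrel Ru$.
2. Store 1 to $\mathit{beg}_u$.
3. Perform $u$ and check its outcome. For $\mathsf{call}$, set the block's registers. For $\mathsf{ret}$, check them.
4. Check that $\mathit{beg}_v=0$ for every $v\in U$ with $v\not\le u$.
5. Store 1 to $\mathit{end}_u$.

One thread runs the segment for $\mathsf{call}$, the hole, and the segment for $\mathsf{ret}$. Make the chains disjoint, and let each run its segments in order on another thread. Every thread ends by writing to its own observable variable if all its checks passed.

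With $B_1$ in the hole, extend the test so that all checks pass. Every edge between different segments or block events follows happens-before in the test. The extension is therefore acyclic and satisfies the axioms on the original variables. The loads in step 4 can read 0, because the corresponding stores are not in their pasts.

Suppose that this execution has a counterpart with $B_2$. All checks pass in it. Erase the auxiliary events. By step 1, $R$ was contained in its happens-before, so we obtain a valid test of $B_2$. If $v\le'u$ in that test, then the store to $\mathit{beg}_v$ preceded step 4 of $u$. The checks imply $v\le u$. We have obtained a match, a contradiction. □

*Proof of Lemma 2.* Let $c$ be a fresh variable. To *attempt* a script is to execute its instructions and record whether they all had the required outcome.

The target loads $c$ twice and attempts $T$. It sets a register $\mathit{res}$ to 1 if the two loads differ and the attempt succeeds, and to 0 otherwise.

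The source loads $c$ once, and then up to $p$ more times. If the $j$-th further load is the first to differ from the first load, it attempts $P_j$ and sets $\mathit{res}$ to the result. If none differs, it attempts $T$ and sets $\mathit{res}$ to 0. Both blocks finally clear all other registers used by either. Nested conditionals give the stated size.

For (1), extend the test by a context store of 1 to $c$. Let the target's two loads read the initial write and this store. A match by the source has $\mathit{res}=1$, so it contains a run of some probe. Erasing the accesses to $c$ gives a match by that probe, which is impossible. Lemma 1 applies.

For (2), take an execution of $C(B_1)$ without a counterpart. It must reach the hole. Repeating a load immediately with the same source, or deleting a load, preserves validity and adds no happens-before pairs among the other events.

If $\mathit{res}=0$, the source can repeat the first load throughout and make the same attempt at $T$. This would be a counterpart, so $\mathit{res}=1$. If $P_j$ replaced the run of $T$, the source could perform the first load $j$ times, then the second load, then $P_j$. This would also be a counterpart. □

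## B Proof of Lemma 7 (lifting)

Throughout, $\le$, ${\downarrow}$ and $V$ refer to $X$, and primes refer to $Z'$. Source events include $\mathsf{call}$ and $\mathsf{ret}$.

For a non-initial context event $c$, let $\alpha(c)$ be the largest anchor contained in ${\downarrow}c\setminus\{c\}$. It is obtained by taking the last eligible $e$ and $f$ strictly before $c$. It is monotone in $c$ and contains every block store before $c$.

*Construction.* The execution $Y$ has the context events of $X$ and the source run of $Z'$. Their values and boundary registers agree, so these events form a run of $C(B_2)$, apart from $f_\infty$. We define its relations as follows.

- On variables in $\mathcal V$, obtain $\prec_Y$ from $\prec$ by replacing every kept write $w$ by the set $\sigma^{-1}(w)$, ordered by $\prec'$. Then $\prec_Y$ agrees with $\prec$ on context writes, and with $\prec'$ on writes of $Z'$.
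- The fences of $Z'$ come first, in their order there, followed by the remaining context fences. In a match $f_\infty$ does not precede $\mathsf{ret}$, so it is the last fence of $Z'$.
- Source loads read as in $Z'$.
- Suppose that a context load $c$ of $x\in\mathcal V$ read $w$ in $X$. If $w=V_{\alpha(c)}(x)$, it now reads $\phi_{\alpha(c)}(x)$, which has the same value by (R2). Otherwise $w\notin\alpha(c)$, so $w$ is a context write, and $c$ still reads it.
- On other variables, $\mathsf{rf}$ and $\prec$ are unchanged.

*Happens-before.* We assign a set $P(y)$ to each non-initial event $y$ of $Y$. All these sets contain the initial writes.

- For a context event $c$, the set $P(c)$ consists of the context events in ${\downarrow}c$ and the prefix $q(\alpha(c))$. If $c$ is a core fence, it also contains the source events $d\le'c$.
- For a source event $d$, the set $P(d)$ consists of the source events up to $d$, and the context events in ${\downarrow}u$ whenever $u\le'd$ is a core context event or $\mathsf{call}$.

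We claim that $P(y)\subseteq P(y')\setminus\{y'\}$ for every generating edge $y\to y'$ between non-initial events. Sequence-before edges into or out of the block factor through $\mathsf{call}$ or $\mathsf{ret}$. Fence edges from the source to non-core fences factor through $f_\infty$. This leaves four cases.

1. *Context to context.* The edge $c\to c'$ satisfies $c<c'$, since a redirected load whose source is a context write has kept its old source. Use monotonicity of $\alpha$ and $q$. If $c$ is a core fence, then $c\in\alpha(c')$, so (R1) puts the source events before $c$ in $q(\alpha(c'))$.

2. *Source to source.* The edge goes forward in the source run, and the claim is immediate.

3. *Source to context.* For a reads-from edge $d\to c$, or an edge out of $\mathsf{ret}$, we have $d\in q(\alpha(c))$. By (R1), $\mathsf{call}$ and every core context event before $d$ lie in $\alpha(c)\subseteq{\downarrow}c\setminus\{c\}$. This gives the claim. For a fence edge we have $d<'c$, so the source part of $P(d)$ lies in $P(c)$. Applying (R1) to the anchor ${\downarrow}c$ shows that $\mathsf{call}$ and every core context event before $d$ lie in ${\downarrow}c$. None of them is $c$, by acyclicity of $Z'$.

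4. *Context to source.* For an edge $u\to\mathsf{call}$, the anchor $\alpha(u)$ omits $\mathsf{call}$, so $q(\alpha(u))$ is empty. If $u$ is a core fence, then $u\mathrel R\mathsf{call}$, so no source event precedes it in $Z'$ either. Any other edge $u\to d$ has $u$ in the core and $u<'d$. Since $u\notin\alpha(u)$, (R1) gives $d\notin q(\alpha(u))$. Also $d\not\le'u$. Thus all source events in $P(u)$ come strictly before $d$. In both subcases, the context part of $P(u)$ is included by definition.

Since $y\in P(y)$, the claim shows that $Y$ is acyclic and that the past of $y$ lies in $P(y)$. In particular, there are no new happens-before pairs among context events. Coherence on variables outside $\mathcal V$ follows.

*Coherence of context accesses.* Let $c$ access $x\in\mathcal V$. Put $I=\alpha(c)$, and let $w=\mathsf{wr}(c)$ in $X$. Then $V_I(x)\preceq w$. The source stores to $x$ in $P(c)$ lie in $q(I)$, so they are at most $\phi_I(x)$. The context writes to $x$ in $P(c)$ are at most $w$.

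If $V_I(x)\prec w$, then $\mathsf{wr}(c)$ is still $w$ in $Y$. By (R2), $\phi_I(x)\prec_Yw$, so $c$ is coherent.

Otherwise $c$ is a load and reads $\phi_I(x)\in\sigma^{-1}(w)$. Context writes strictly below $w$ precede this whole set. If $w$ is itself a context write, it lies in $I'$ and is at most $\phi_I(x)$. Again $c$ is coherent.

*Coherence of source accesses.* Let $d$ access $x$. Earlier source stores are covered by validity of $Z'$. Consider a context write $v\le u$ to $x$, where $u\le'd$ is a core context event or $\mathsf{call}$. Let $w$ be the $\prec$-last write to $x$ with $w\unlhd u$. It is kept, and $v\preceq w$.

If $w$ is a context write, then $w\le'u$ by the definition of the core. Hence $v\preceq_Yw\preceq_Y\mathsf{wr}(d)$.

If $w$ is a block store, then $u\notin{\downarrow}w$, so $d\notin q({\downarrow}w)$ by (R1). By (R2), $\sigma$ maps $\phi_{{\downarrow}w}(x)$ to $w$. That write is therefore a source store in $q({\downarrow}w)$, and it precedes $d$. Hence $v\prec_Y\phi_{{\downarrow}w}(x)\preceq_Y\mathsf{wr}(d)$.

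There are no LL-SC pairs to check. Deleting $f_\infty$, if present, leaves a counterpart of $X$. □

## C Proofs of Theorems 8 and 9 (width bounds)

Let $C$ refute the transformation, and choose $X$ without a counterpart. By Lemma 7 there is no replay. In each case we extend $Z_0$ to a test, and show that a match of that test would yield a replay. Lemma 1 then gives the required context.

The added events never precede a core event or $\mathsf{ret}$. The source therefore cannot read their stores in a match, and deleting them leaves a match of $Z_0$.

Let $K$ bound the number of events in a run of $B_2$, including $\mathsf{call}$ and $\mathsf{ret}$. A *scan* of a $\unlhd$-down-closed set $I$ is an $R$-chain of $K+2$ rounds. Each round loads every $x\in\mathcal V$ from $V_I(x)$. In our tests, all loads of a scan have the same context writes and fences in their pasts.

In a match, the source events before any load form a prefix of the source run. The length of this prefix lies between 0 and $K$, so it is the same at the ends of two consecutive rounds. Call the second of them a *stable round*. All its loads see the same prefix and the same context writes. Each reads the $\prec'$-last write to its variable among these events.

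### C.1 Loads and Stores

Here $\unlhd$ is total. List the non-initial kept writes as $z_1\lhd\dots\lhd z_N$. Let $I_t$ be the initial segment ending at $z_t$, and let $I_0$ contain just the initial writes. The nontrivial anchors are the sets $I_t$ for block stores $z_t$, and ${\downarrow}\mathsf{ret}$, which has the same kept writes as $I_N$.

*The test.* Add one chain

$$S_0,\ m_1,\ S_1,\ \dots,\ m_N,\ S_N.$$

Here $S_t$ is a scan of $I_t$. It is $R$-after $z_t$ if $z_t$ is a context write, and $S_N$ is also $R$-after $\mathsf{ret}$. The *marker* $m_t$ stores to the variable of $z_t$ a value different from that of $z_t$. It is placed immediately before $z_t$ in $\prec$.

The writes before $m_t$ are earlier markers or kept writes in $I_{t-1}$. The writes before a load of $S_t$ are markers up to $m_t$ or kept writes in $I_t$. The test is therefore valid. The context writes before each load of $S_t$ are exactly those markers and the kept context writes in $I_t$.

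The context events form two chains: the kept context writes, and the new chain.

*From a match to a replay.* Fix a stable round of each $S_t$. Let $q_t$ be its source prefix, and let $\phi_t(x)$ be the write that it reads on $x$. Both are nondecreasing in $t$.

No $\phi_t(x)$ is a marker. Only the latest marker on $x$ could be read, and it has the wrong value. Thus $\phi_t(x)$ is the last write to $x$ among $q_t$ and the kept context writes in $I_t$. If $z_t$ writes to $x$, coherence gives

$$\phi_{t-1}(x)\prec'm_t\prec'\phi_t(x).\tag{1}$$

Now delete the new chain, obtaining a match $Z'$ of the core. Call a context write $z_t$ to $x$ *displaced* if $z_t\prec'\phi_{t-1}(x)$. All context writes to $x$ in $I_t$ are at most $z_t$. So if $z_t$ is displaced, both $\phi_{t-1}(x)$ and $\phi_t(x)$ are source stores.

Suppose that some source event is after a displaced $z_t$, and let $d$ be the first. Since $z_t$ does not precede $S_{t-1}$, we have $d\notin q_{t-1}$. Thus $d$ follows the store $\phi_{t-1}(x)$, and it is not $\mathsf{call}$. It must be a load of some context write $z_s$ with $s\ge t$. Coherence excludes $s=t$. Since $z_s$ does not precede $S_t$, we get $d\notin q_t$.

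Consequently, every source event after a displaced $z_t$ also follows $\phi_t(x)$, and no source load reads $z_t$. Move each displaced $z_t$ to immediately after $\phi_{t-1}(x)$ in $\prec'$. None of the $\phi_s(x)$ is moved, by (1) and monotonicity. Every non-initial context write $z_t$ to $x$ now satisfies

$$\phi_{t-1}(x)\prec'z_t\preceq'\phi_t(x).\tag{2}$$

By (2), the context writes remain in their original order, and each $\phi_t(x)$ remains the maximum described above. Source accesses remain coherent by the preceding paragraph. Thus $Z'$ is still a match.

For a write $v$ to $x$, let $\sigma(v)$ be the last $z_t$ on $x$ with $\phi_{t-1}(x)\prec'v$, or the initial write if there is none. This map is monotone. It fixes context writes by (2), and it maps $\phi_t(x)$ to $V_{I_t}(x)$ by (1).

Set $q(I_t)=q_t$ for block stores $z_t$, set $q({\downarrow}\mathsf{ret})=q_N$, and give the trivial anchor the empty prefix. Condition (R2) now holds. For a nontrivial anchor $I$, the set $I'$ is the part of the past of a load that lies in $Z'$, so it is down-closed. Every such anchor contains $\mathsf{call}$, and $q_N$ contains $\mathsf{ret}$. Thus (R1) holds too.

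We have a replay. Lemma 1, applied with two chains, proves Theorem 8. □

### C.2 Fences

*The test.* Add four kinds of events to the core.

1. *Separators.* Immediately before each non-initial kept write $w$ in $\prec$, insert $K+2$ stores whose values alternate between 0 and 1. The last of them, $m_w$, has a value different from that of $w$. All separator stores to one variable form an $R$-chain in the order $\prec$.

2. *Scans.* For every anchor $I$, add a scan $S_I$. It is $R$-after the core context events in $I$, after $\mathsf{ret}$ if $\mathsf{ret}\in I$, and after $S_J$ for each anchor $J\subsetneq I$. It is also after $m_w$ for each non-initial $w=V_I(x)$ with $x\in\mathcal V$.

3. *Audits.* For each $x\in\mathcal V$, add a chain of loads that reads all separator stores to $x$ in order. Its first load from the separator of $w$ is $R$-after every $S_I$ with $V_I(x)\prec w$, and after every kept context write $v\prec w$.

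4. *Pins.* For each $x\in\mathcal V$, add a chain of loads that reads the non-initial kept context writes to $x$ in the order $\prec$. The load of $w$ is $R$-after $m_w$.

All edges between different kinds of events respect the order: core and separators, scans, audits and pins. Hence the test is acyclic. The core events before $S_I$ lie in $I$, and the separators before it belong to writes at most $V_I(x)$. Also, every write to $x$ before a kept write $w$ on $x$ is at most $w$. It follows that each added load reads the last write to its variable in its past, so the test is valid. No pin is after $\mathsf{call}$.

*From a match to a replay.* Fix a stable round of each $S_I$. Let $q(I)$ be its prefix, and let $\phi_I(x)$ be the write it reads on $x$. The order on scans makes $q$ monotone. The core context events before $S_I$ are exactly those in $I$, so $I'$ is down-closed. If $\mathsf{call}\notin I$, then $\mathsf{call}$ does not precede $S_I$ in the test or in the match. This gives (R1).

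The write $\phi_I(x)$ is not a separator store, since the only one that could be read has the wrong value. It is thus the last write to $x$ in $I'$. Moreover,

$$m_w\prec'\phi_I(x)\quad\text{if }w=V_I(x)\text{ is not initial}.\tag{3}$$

Consider the $K+2$ audit loads for the separator of $w$. Their values alternate, so their sources strictly increase in $\prec'$. At most $K$ of them read source stores. Any context write outside this separator that one of them can read already precedes the first of them. Only the $\prec'$-last such write can be read.

At least one of these loads therefore reads from the separator itself. Every write to $x$ before the first load is then at most $m_w$. In particular,

$$\phi_I(x)\prec'm_w\ \text{ if }V_I(x)\prec w,\qquad v\prec'm_w\ \text{ for kept context writes }v\prec w.\tag{4}$$

The pin for a context write $w$ cannot read a source store, since it is not after $\mathsf{call}$. It must read a write that is at least $m_w$, and the value of $m_w$ is wrong. By (4), the only remaining candidate in its past is $w$. Hence

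$$m_w\prec'w.\tag{5}$$

For a write $v$ to $x$ in the resulting match of the core, let $\sigma(v)$ be the $\prec$-last non-initial kept write $w$ on $x$ with $m_w\prec'v$. If there is none, let it be the initial write. This map is monotone. It fixes context writes by (4) and (5), and it satisfies (R2) by (3) and (4). We have a replay.

*Counting chains.* Kept context writes of the same level form a chain. Their level is $\mathsf{call}$ or one of at most $n$ memory events of the block, giving at most $n+1$ chains. The context fences form one more.

Anchors with the same first term ${\downarrow}e$ are nested, so the scans form at most $n+2$ chains. Separators, audits and pins contribute $3|\mathcal V|\le3n$ chains. The total is at most $5n+4$, and Lemma 1 proves Theorem 9. □
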